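\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{example}{Example}
\newcommand{\stitle}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\arr}{\mathrm{arr}}
\newcommand{\slack}{\mathrm{slack}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{An Approximability Threshold at Reaction-Time Tail Exponent One for Misinformation Mitigation under the Weighted Cascade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the temporal competitive independent cascade model of Simpson, Hashemi and Lakshmanan, truth travels more slowly than misinformation, and each user waits through a random activation window before choosing between them. The mitigation objective is not submodular, and its known guarantees are data-dependent. We show that under weighted cascade probabilities its worst-case approximability is governed by the tail of the reaction times. Suppose that meeting probabilities are bounded below, and that windows are geometric with i.i.d.\ random rates and have tail $\Theta(t^{-\alpha})$. If $\alpha<1$, then for every $\epsilon>0$ the probability of saving any given user lies between $c_\epsilon\bar\pi^{1+\epsilon}$ and $\bar\pi$. Here $\bar\pi$ is the same probability when the misinformation is slowed, after its first hop, to the speed of the truth, and $c_\epsilon>0$ does not depend on the network or the seeds. This gives a randomized polynomial-time $\Omega(n^{-\epsilon})$-approximation for every $\epsilon>0$. If $\alpha>1$, then for every fixed speed disadvantage there is $c>0$ such that an $n^{-c}$-approximation is NP-hard. The boundary case $\alpha=1$ remains open.
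\end{abstract}

\section{Introduction}
\label{sec:intro}

One way to contain a false story in a social network is to recruit $k$ users who spread a correction. When the two stories travel equally fast over the same edges, the resulting \emph{misinformation mitigation} (MM) problem is submodular in the standard models, and the greedy algorithm approximates it well \cite{budak,song}. But false news travels faster than true news \cite{vosoughi}. Simpson, Hashemi and Lakshmanan \cite{shl} built this fact into the \emph{temporal competitive independent cascade} (TCIC) model, together with a second one: users take time to react, and may hear both stories before they do. They showed that submodularity is lost, and gave a sandwich algorithm whose ratio depends on the instance. They also asked, through experiments, whether longer reaction times help the truth.

The question behind that work is: \emph{can reaction times make up for a slower truth, to the point where mitigation can be planned with a worst-case guarantee?} We study it under the weighted cascade probabilities that are the default in \cite{shl}. The answer depends on the tail exponent $\alpha$ of the reaction times. If $\alpha>1$, a cascade needs time of order $L$ for $L$ hops. The lag of the truth is also of order $L$, so it decides races, however large the mean reaction time is. If $\alpha<1$, the time for $L$ hops fluctuates on the scale $L^{1/\alpha}$, and one can hope that the lag is lost in the noise. This second regime is not exotic. Human response times are heavy-tailed \cite{barabasi}, and Zhao et al.\ \cite{seismic} estimate a tail exponent of $0.242$ for retweets.

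\stitle{Novelty.} The scaling argument concerns typical paths. An approximation ratio must also cover atypical ones, because the optimum may consist of many users who are each saved with tiny probability. Given that such a user is saved, the winning path may have no long window at all, and many paths of the misinformation may be just behind it. There is a second obstacle. The misinformation can enter a window that the truth has opened and win the tie-break, thereby skipping part of the wait. We prove that, despite both effects, the speed advantage changes the probability of saving a user by at most an arbitrarily small power of that probability, up to a constant factor.

Our contributions are as follows. The window laws are those of Definition~\ref{def:tail}, and meeting probabilities are bounded below. (1) For $\alpha<1$ and $p(u,v)\le 1/\mathrm{indeg}(v)$, we bound the probability of saving a user from both sides by its equal-speed counterpart, with no dependence on the size of the network (Theorem~\ref{thm:main}, \S\ref{sec:sandwich}--\ref{sec:lineage}). (2) For $\alpha<1$ under the weighted cascade, we deduce that greedy selection for the equal-speed objective has ratio $\Omega((\OPT/n)^\epsilon)$, and hence $\Omega(n^{-\epsilon})$, for every $\epsilon>0$ (Theorem~\ref{thm:alg}, \S\ref{sec:alg}). (3) For $\alpha>1$, and more generally for windows with a finite moment of order above one, we show that an $n^{-c}$-approximation is NP-hard under the weighted cascade whenever the truth is slower (Theorem~\ref{thm:hard}, \S\ref{sec:hard}). The results are asymptotic, and our constants are far from practical. We discuss earlier work in \S\ref{sec:related}.

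\section{Preliminaries}
\label{sec:prelim}

Let $G=(V,E)$ be a directed graph on $n$ nodes. The fake campaign $F$ and the mitigating campaign $M$ have disjoint seed sets $S_F$ and $S$. Each edge $e$ is \emph{live} independently with probability $p(e)$, and \emph{dead} otherwise. The network is \emph{normalized} if $p(u,v)\le1/\mathrm{indeg}(v)$ for all edges. The \emph{weighted cascade} is the case of equality. Let $R_F$ be the set of nodes outside $S_F$ that are reachable from $S_F$ by live edges. Paths are simple unless stated otherwise.

\stitle{TCIC Model.} We restate the model of \cite{shl}, in the main case of that paper, where $F$ crosses an edge in one step. Seeds \emph{close} at time $0$ and adopt their own campaign. A node that closes sends a message of its campaign along each live out-edge $e$. An $F$ message has delay $1$. An $M$ message has delay $h_e$, which is geometric on $\{1,2,\dots\}$ with \emph{meeting probability} $m(e)\ge m_0$. Here $m_0>0$ is a constant. Edges leaving $S_F$ never carry $M$, and we set $m(e)=1$ for them.

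A non-seed $v$ \emph{opens} when its first message arrives, and closes $\tau_v\ge0$ steps later. It has a uniformly random priority order on its in-edges. Its \emph{leader} at step $t$ is the message of highest priority among those that have arrived by step $t$. On closing, $v$ adopts the campaign of its leader. This is the proportional tie-breaking rule. Following adopted messages backwards from $v$ gives a path from a seed to $v$, the \emph{lineage} of $v$. All the random choices are independent.

\stitle{Activation Windows.} In the experiments of \cite{shl}, a window is either zero or geometric. We let the geometric rate vary from user to user.

\begin{defn}
\label{def:tail}
The windows are \emph{$\alpha$-tailed} if each node draws an i.i.d.\ rate $q_v\in(0,1]$, $\Pr[\tau_v\ge t\mid q_v]=(1-q_v)^t$, and there are constants $\underline c,\overline c>0$ with $\underline c\,t^{-\alpha}\le\Pr[\tau_v\ge t]\le\overline c\,t^{-\alpha}$ for all integers $t\ge1$.
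\end{defn}

For example, $\Pr[q_v\le x]=x^\alpha$ gives $\alpha$-tailed windows. We write $c,C$ for positive constants that depend only on the window law and $m_0$. For $\alpha<1$ and integers $t\ge1$, $x\ge0$,
\begin{equation}
\label{eq:tail}
\Pr[\tau=t]\le\frac Ct\Pr[\tau\ge t],\qquad
\Pr[\tau\ge t-x]\le C(1+x)\Pr[\tau\ge t],\qquad
\E\min(\tau,t)\le Ct^{1-\alpha}.
\end{equation}
The first bound holds because the mass function is nonincreasing, so $\Pr[\tau=t]\le(2/t)\Pr[\tau\ge t/2]$. The other two follow directly from the tail bounds.

\stitle{Problem Statement.} A node $v\in R_F$ earns reward $2$ if $v\in S$ or if only $M$ messages reach it by its closing time. It earns $1$ if messages of both campaigns do. All other rewards are $0$. The \emph{mitigation} $\mu(S)$ is the expected total reward.

\begin{prob}[\cite{shl}]
Given $S_F$ and $k\ge1$, find $S\subseteq V\setminus S_F$ with $|S|\le k$ that maximizes $\mu(S)$. The maximum is denoted $\OPT$.
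\end{prob}

We say that $v$ is \emph{saved} if $v\in R_F$ and $v$ adopts $M$, and we write $\pi_v(S)$ for the probability of this event.

\stitle{Possible Worlds.} Given its rate, an open node makes one \emph{trial} per step, starting at the step when it opens. Each trial succeeds with probability $q_v$, and the node closes at its first success. We use three ways of sampling the trials in advance.
\begin{itemize}
\item \emph{Windows.} Draw $\tau_v$. Trial number $\tau_v+1$ succeeds.
\item \emph{Rings.} Each step $t\ge1$ is a \emph{ring} of $v$ independently with probability $q_v$. A trial succeeds if it is made at a ring.
\item \emph{Counters.} Given $q_v$, draw independent geometric counters $B_v^F,B_v^M\ge1$ with parameter $q_v$. The node closes once it has made $B^F_v$ trials with an $F$ leader, or $B^M_v$ trials with an $M$ leader.
\end{itemize}
In each case, given the rates and the past, the next trial succeeds with probability $q_v$. So the joint law of the live edges, delays, priorities, opening and closing times and adoptions is the same, even if different nodes use different methods. This remains true for the variants of the process defined below.

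\stitle{Two Tools.} The \emph{weight} of a path $Q$ is $w(Q)=\prod_{e\in Q}p(e)$. In a normalized network, let $\mathcal Q$ be a family of paths with a common last node, none of which is a final segment of another. Then
\begin{equation}
\label{eq:weight}
\sum_{Q\in\mathcal Q}w(Q)\le1,
\end{equation}
since these are disjoint events for the backward walk that moves from $z$ to $u$ with probability $p(u,z)$. We also use Harris's inequality \cite{harris60}: for independent real random variables, two increasing events are positively correlated, and an increasing and a decreasing event are negatively correlated.

\section{Sandwiching by Equal Speeds}
\label{sec:sandwich}

In the \emph{equal-speed process}, messages of both campaigns have delay $h_e$. By our convention, the first hop of $F$ still takes one step. Let $\bar\pi_v(S)$ be the probability that $v$ is saved in this process, and let $\nu(S)=\sum_v\bar\pi_v(S)$.

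\stitle{Upper Bound.} This direction needs no assumption on the tail.

\begin{lem}
\label{lem:cover}
We have $\pi_v(S)\le\bar\pi_v(S)$. Moreover, the equal-speed processes for all $S$ can be coupled so that $v$ is saved if and only if $S$ meets a random set $C_v$ that does not depend on $S$.
\end{lem}

\begin{proof}
Use rings at all nodes. Give each edge $e$ rings with probability $m(e)$ per step, and let a message with delay $h_e$ arrive at the first ring of $e$ after it is sent. Let $X_u(t)\in\{F,0,M\}$ be the campaign adopted by $u$ by step $t$, with $0$ for none. For a live edge $e=(u,z)$, let $t'$ be its last ring up to $t$. In the equal-speed process, the message delivered by $e$ by step $t$ is $X_u(t'-1)$, or $0$ if there is no such ring. In TCIC it is $M$ if $X_u(t'-1)=M$, it is $F$ if $X_u(t-1)=F$, and otherwise it is $0$.

If $t$ is a ring of $z$, then $X_z(t)$ is the first nonzero item of the list consisting of $X_z(t-1)$ followed by the delivered messages in priority order. Otherwise $X_z(t)=X_z(t-1)$. Taking the first nonzero item is monotone for the order $F<0<M$. By induction on $t$, each state in TCIC is at most the corresponding equal-speed state. This gives the inequality.

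Unrolling the equal-speed recursion expresses $X_v(t)$ as the first nonzero initial state in a list of nodes that does not depend on $S$. So $X_v(t)=M$ exactly when $S$ meets the part of the list before the first member of $S_F$. Let $C_v$ be the union of these parts over $t$ if $v\in R_F$, and empty otherwise.
\end{proof}

\stitle{Lower Bound.} Our main theorem is an approximate converse.

\begin{thm}
\label{thm:main}
Let the windows be $\alpha$-tailed with $0<\alpha<1$. For every $\epsilon>0$ there is $c_\epsilon>0$, depending only on $\epsilon$, $m_0$ and the window law, such that in every normalized network, for all $S_F$, $S$ and $v$,
\[
c_\epsilon\,\bar\pi_v(S)^{1+\epsilon}\ \le\ \pi_v(S)\ \le\ \bar\pi_v(S).
\]
\end{thm}

\begin{example}
Nothing of this kind holds if $\E\tau<\infty$ and the meeting probability is $m<1$. The mean times per hop are then $t_F=1+\E\tau$ and $t_M=1/m+\E\tau$. Pick an integer $l$ with $(l+1)t_F<l\,t_M$. Join a truth seed to $v$ by a path of $lL$ edges and a fake seed to $v$ by a path of $(l+1)L$ edges, with weighted cascade probabilities. By the law of large numbers, $\bar\pi_v\to1/4$ and $\pi_v\to0$ as $L\to\infty$.
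\end{example}

Until the end of \S\ref{sec:lineage}, fix $\alpha<1$, a normalized network, the seed sets, and a node $v$. We may assume that $v$ is not a seed, since otherwise $\pi_v=\bar\pi_v$.

\stitle{Scales.} Let $K$ and $\ell$ be positive integers. Later $K$ will be a large constant and $\ell$ will be about $\ln(1/\bar\pi_v)$. Put $\zeta=(1-\alpha)^2/4$, and for $i\ge0$ put
\[
K_i=2^iK,\qquad T_i=\ell K_i,\qquad L_i=\lceil\ell K_i^{\alpha+\zeta}\rceil,\qquad u_i=\lceil K_i^{(1+\alpha)/2}\rceil .
\]
Given a constant $C_0$, call an infinite sequence $(h_1,\tau_1,h_2,\tau_2,\dots)$ \emph{regular} if for all $i\ge0$
\begin{equation}
\label{eq:regular}
\sum_{j\le L_i}\tau_j>T_{i+1},\qquad
\sum_{j\le L_i}h_j\le C_0L_i,\qquad
\sum_{j\le L_i}\min(\tau_j,2u_i)\le C_0L_iu_i^{1-\alpha}.
\end{equation}
A finite sequence is regular if it extends to a regular one. For a regular sequence,
\begin{equation}
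\label{eq:hops}
\tau_1+\dots+\tau_{j-1}\le T_{i+1}\quad\Longrightarrow\quad j\le L_i\ \text{ and }\ h_1+\dots+h_j\le C_0L_i .
\end{equation}

\begin{lem}
\label{lem:regular}
There is a constant $C_0$ such that for all large $K$ and all $\ell$, a sequence of independent delays and windows is regular with probability at least $1-e^{-3\ell}$.
\end{lem}

\begin{proof}
We have $\E e^{-\tau/K_i}\le1-cK_i^{-\alpha}$. By Markov's inequality the first condition fails with probability at most $\exp(2\ell-c\ell K_i^\zeta)$. For large $C_0$, Chernoff's bound shows that the second fails with probability at most $e^{-L_i}$. The variables $\min(\tau_j,2u_i)/(2u_i)$ lie in $[0,1]$ and have mean at most $Cu_i^{-\alpha}$. So for large $C_0$ the third fails with probability at most $\exp(-L_iu_i^{-\alpha})\le\exp(-\ell K_i^\zeta)$. Now sum over $i$.
\end{proof}

Since $\alpha+\zeta<(1+\alpha)/2$, we may also take $K$ so large that
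\begin{equation}
\label{eq:credit}
C_0L_{i+2}\le\ell u_i\qquad\text{for all $i\ge0$ and $\ell\ge1$.}
\end{equation}

\stitle{The Hybrid Process.} Cut $(T_i,T_{i+1}]$ into $\lfloor T_i/u_i\rfloor$ \emph{blocks} of $u_i$ consecutive steps, ignoring the remainder. A \emph{schedule} $Z$ is a union of exactly $\ell$ blocks from each scale $i\ge0$. Write $Z'=Z\cap(T_1,T_2]$.

When a campaign is \emph{paused} at a step, its messages make no progress, and nodes whose leader belongs to it make no trial. Thus a message with delay $d$ arrives at the $d$-th unpaused step after it is sent. In the \emph{hybrid process} for $Z$:
\begin{itemize}
\item $M$ is paused on $Z$, and its messages have delay $h_e$;
\item $F$ is paused on $Z'$, and its messages have delay $1$ if sent by time $T_1$, and $h_e$ if sent later.
\end{itemize}
Let $\pi_v^Z$ be the probability that $v$ is saved in this process. The steps in $Z\setminus Z'$ compensate $F$ for being slow after $T_1$. The steps in $Z'$ will serve to cancel the lead that $F$ gains before $T_1$.

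\begin{prop}
\label{prop:trade}
For all large $K$, all $\ell$ and every schedule $Z$, we have $\pi_v\ge\pi_v^Z-e^{-3\ell}$.
\end{prop}

\begin{prop}
\label{prop:lineage}
Let $\delta>0$. For all large $K$ there is $\ell_0$ such that, for $\ell\ge\ell_0$ and a schedule chosen uniformly and independently at each scale,
\[
\E_Z\,\pi_v^Z\ \ge\ e^{-38\delta\ell}\,(\bar\pi_v-3e^{-3\ell})-(T_1+1)e^{-3\ell}.
\]
The thresholds for $K$ and $\ell$ do not depend on the network, the seeds or $v$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Lemma~\ref{lem:cover}. Assume $\epsilon\le1$ and $\bar\pi_v>0$. Take $\delta=\epsilon/38$, fix a large $K$, and let $\ell=\max\{\ell_0,\lceil\ln(1/\bar\pi_v)\rceil\}$. Then $e^{-\epsilon\ell}\bar\pi_v\ge e^{-2\ell}$. If $\ell_0$ is large enough, the two propositions give
\[
\pi_v\ge e^{-\epsilon\ell}\bar\pi_v-(2K\ell+5)e^{-3\ell}\ge\tfrac12e^{-\epsilon\ell}\bar\pi_v\ge\tfrac12e^{-\epsilon(\ell_0+1)}\bar\pi_v^{1+\epsilon}.\qedhere
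\]
\end{proof}

\section{Trading Pauses for Speed}
\label{sec:trade}

In this section we prove Proposition~\ref{prop:trade}. The \emph{stretched process} is TCIC with both campaigns paused on $Z$. This only relabels time, so it saves $v$ with probability $\pi_v$. Let $\phi_M(t)$ and $\phi_F(t)$ count the steps of $[1,t]$ outside $Z$ and outside $Z'$, respectively. The \emph{credit} $\kappa(t)=\phi_F(t)-\phi_M(t)$ is nondecreasing.

\stitle{Debts.} A \emph{chain} in the stretched process is a live path $z_0,\dots,z_s$ with the following properties. Its only seed is $z_0\in S_F$. For $0<j<s$, the node $z_j$ adopts $F$, and the message of $z_{j-1}$ reaches it no later than its closing time. The \emph{debt} of the chain is the sum of $h_e$ over those of its edges whose tails close after $T_1$. Call the chain \emph{extendable} if it is an initial segment of a live path to $v$ with no further seeds.

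\begin{lem}
\label{lem:debt}
With probability at least $1-e^{-3\ell}$, every extendable chain $z_0,\dots,z_s$ has debt at most $\kappa(t)$, where $t$ is the closing time of $z_{s-1}$.
\end{lem}

\begin{proof}
Use rings, in unstretched time. Fix a path from $S_F$ to $v$ with no further seeds. Walk along it from time $0$, spending one step on each edge and waiting at each node for its first ring at or after arrival. The waits are i.i.d.\ with the window law and are independent of the delays $h_e$. By Lemma~\ref{lem:regular} and \eqref{eq:weight}, with probability at least $1-e^{-3\ell}$ the delays and waits are regular on all such paths that are live.

If an initial segment is a chain, its nodes $z_0,\dots,z_{s-1}$ close exactly when the walk leaves them. If $t\le T_1$ the debt is zero. If $t\in(T_i,T_{i+1}]$ with $i\ge1$, the unstretched closing time is at most $T_{i+1}$, so the debt is at most $C_0L_i$ by \eqref{eq:hops}. The credit $\kappa(t)$ is at least $\ell u_0$ for $i\in\{1,2\}$, and at least $\ell u_{i-1}$ for $i\ge3$. Now apply \eqref{eq:credit}.
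\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trade}]
Run the hybrid and stretched processes with the same live edges, delays, priorities and \emph{counters}. Assume the event of Lemma~\ref{lem:debt}, whose probability does not depend on how the trials are sampled. We show that if $v$ adopts $M$ in the hybrid process, then it does so in the stretched process.

For an $F$ message of the stretched process that arrives on $e$ by the closing time of its head, let $D(e)$ be the largest debt of a chain ending with $e$. For a node $z$ that adopts $F$, let $D(z)$ be the maximum of $D(e)$ over such messages into $z$, with $D(z)=0$ for seeds. For $e=(z',z)$ we have $D(e)=0$ if $z'$ closes by $T_1$, and $D(e)=D(z')+h_e$ otherwise.

Call $(z,t)$ \emph{relevant} if there is a live path of non-seeds from $z$ to $v$, none of whose nodes closes before $t$ in the stretched process. We prove the following for relevant pairs, by induction on $t$.
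\begin{itemize}
\item[(a)] If $z$ adopts $M$ at time $t$ in the hybrid process, it does so at time $t$ in the stretched process.
\item[(b)] If $z$ adopts $F$ at time $t$ in the stretched process, it adopts $F$ in the hybrid process at a time $t'\le t$ with $\phi_F(t')\le\phi_M(t)+D(z)$.
\end{itemize}
Let $(z,t)$ be relevant and let $e=(z',z)$ be live. If $z'$ is a non-seed and $s<t$, then $(z',s)$ is relevant provided that $z'$ does not close before $s$ in the stretched process.

\emph{$M$ messages.} Suppose $e$ delivers $M$ by time $t$ in the hybrid process. If $z'$ is not a seed, apply (a) and (b) to $z'$ at the earlier of its two closing times. They show that $z'$ adopts $M$ in the stretched process, and no later than in the hybrid process. The delays and pauses of $M$ agree, so the message also arrives no later in the stretched process.

\emph{$F$ messages.} Suppose $e$ delivers $F$ at time $a\le t$ in the stretched process. In any chain ending with $e$, all nodes but $z$ close before $t$. By relevance the chain is extendable, so $D(e)\le\kappa(a)$. By (b) for $z'$, or trivially if $z'$ is a seed, $e$ delivers $F$ in the hybrid process at a time $a'$ with
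\begin{equation}
\label{eq:msg}
\phi_F(a')\le\phi_M(a)+D(e)\le\phi_F(a).
\end{equation}
Here we used that a message sent by $T_1$ in the stretched process is sent by $T_1$ in the hybrid process, and so has delay $1$ in both. As $a'\notin Z'$, it follows that $a'\le a$.

\emph{Proof of (a).} In the hybrid process $z$ makes $B^M_z$ trials with an $M$ leader, all outside $Z$, the last at time $t$. At each of these steps that leader is present in the stretched process, and no additional $F$ message is. So the stretched leader is also an $M$ message. Since $z$ does not close before $t$ in the stretched process, it closes at $t$ and adopts $M$.

\emph{Proof of (b).} Let $s_1<\dots<s_B=t$ be the stretched trials with an $F$ leader, where $B=B_z^F$. Let $D_i$ be the maximum of $D(e)$ over the $F$ messages that have arrived by $s_i$. Define $s_i'\notin Z'$ by $\phi_F(s_i')=\phi_M(s_i)+D_i$. The $s_i'$ are strictly increasing, and $s_i'\le s_i$ because $D_i\le\kappa(s_i)$. By \eqref{eq:msg}, the stretched leader at $s_i$ has arrived by $s'_i$ in the hybrid process. Every $M$ message present there at $s_i'$ is present at $s_i$ in the stretched process, and so has lower priority. Hence the hybrid leader at each $s_i'$ is an $F$ message. By (a) at earlier times, $z$ does not adopt $M$ before $t$ in the hybrid process. So it adopts $F$ by time $s_B'$. Since $D_B=D(z)$, this proves (b).

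Finally, apply (a) and (b) to $v$ at the earlier of its two closing times. The set $R_F$ is the same in both processes, so the proposition follows.
\end{proof}

\section{Preserving the Winning Lineage}
\label{sec:lineage}

We now prove Proposition~\ref{prop:lineage}. We fix the lineage by which $v$ adopts $M$ in the equal-speed process, and show that it often remains the lineage in the hybrid process. Constants are chosen in this order: $\delta$, then $K$, then $\gamma$, $d$ and $A$ below, and finally $\ell_0$.

\subsection{Spines and Rivals}

Fix a path $P=(w_0,\dots,w_J=v)$ whose only seed is $w_0\in S$. We call it the \emph{spine}, and condition on its edges being live. A node is \emph{free} if it is neither a seed nor on the spine. Use \emph{rings} at $w_1,\dots,w_J$ and \emph{windows} at the free nodes. Run the equal-speed and hybrid processes on these same variables.

Let $\sigma$ consist of the delays $h_1,\dots,h_J$ of the spine edges and the rings and priorities of $w_1,\dots,w_J$. Set $c_0=0$ and $a_j=c_{j-1}+h_j$. Let $c_j$ be the first ring of $w_j$ at or after $a_j$. Let $b_j$ be its last ring before $a_j$, or $0$ if there is none. A step is \emph{busy} if it equals $c_J$ or lies in some $[c_{j-1},a_j]$.

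Call $\sigma$ \emph{typical} if the sequence $(h_1,c_1-a_1,h_2,c_2-a_2,\dots)$ is regular and, for both $x=\lceil\delta\ell\rceil$ and $x=T_2$,
\begin{equation}
\label{eq:sparse}
\#\{j\ge1:\ b_j\in[1,x]\text{ or }c_j\in[1,x]\}\le3x .
\end{equation}

\begin{lem}
\label{lem:typical}
For large $K$ and $\ell\ge\ell_0$, $\sigma$ is typical with probability at least $1-3e^{-3\ell}$. For typical $\sigma$, a random schedule avoids all busy steps with probability at least $e^{-\delta\ell}$.
\end{lem}

\begin{proof}
The waits $c_j-a_j$ are i.i.d.\ windows independent of the delays, so Lemma~\ref{lem:regular} applies. As $a_j\ge j$, an index $j>2x$ is counted in \eqref{eq:sparse} only if $w_j$ has a ring in $[1,x]$ and none in $[x+1,j-1]$. These events are independent, and their probabilities sum to at most
\[
\sum_{j>2x}\big(\Pr[\tau\ge j-1-x]-\Pr[\tau\ge j-1]\big)=\sum_{t=x}^{2x-1}\Pr[\tau\ge t]\le\overline c\,x^{1-\alpha}.
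\]
So $x$ of them occur with probability at most $(e\overline c\,x^{-\alpha})^x$, which is at most $e^{-3\ell}$ for large $\ell$.

Now let $\sigma$ be typical. By \eqref{eq:hops}, the busy steps up to $T_{i+1}$ involve only indices $j\le L_i$. The number of steps at distance less than $u_i$ from them is therefore at most
\[
2u_i+\sum_{j\le\min(J,L_i)}\big(h_j+\min(c_j-a_j,2u_i)\big)\le CL_iu_i^{1-\alpha}\le CT_iK_i^{-\zeta}.
\]
So at most a fraction $CK_i^{-\zeta}$ of the blocks at scale $i$ contain a busy step. For large $K$ there are at least $2\ell$ blocks at each scale. Drawing $\ell$ of them one at a time, we avoid the busy steps at all scales with probability at least $\prod_i(1-2CK_i^{-\zeta})^\ell\ge e^{-\delta\ell}$.
\end{proof}

Fix a typical $\sigma$ and a schedule $Z$ that avoids its busy steps. An \emph{entry} is a non-spine edge $e$ into some $w_j$ with $j\ge1$. Its \emph{deadline} $\theta_e$ is $c_j$ if $e$ has priority over the spine edge, and $b_j$ otherwise. The head of an entry has in-degree at least two, so $p(e)\le1/2$.

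The \emph{sources} are the seeds, with start time $0$, and the nodes $w_i$, with start time $c_i$. A \emph{rival} $Q$ is a path that starts at a source, has only free interior nodes, and ends with an entry $e$. Its two ends may coincide. Let $h(Q)$ be the sum of its delays, and let $W(Q)$ be its largest interior window, or $0$ if it has none. Define
\[
\arr(Q)=\text{start time}+h(Q)+\sum_{z\text{ interior}}\tau_z,\qquad\slack(Q)=\arr(Q)-\theta_e .
\]
The rival is \emph{harmless} if $\slack(Q)>0$. A path ending with an entry is \emph{ready} if all its other edges are live.

The \emph{pinned} version of a process forces each $w_j$ to close at time $c_j$ and adopt $M$. It does not depend on which entries are live. An entry \emph{intrudes} if the message that it would carry in the pinned process, were it live, arrives by its deadline.

\begin{lem}
\label{lem:pin}
The equal-speed lineage of $v$ is $P$ if and only if every live rival is harmless. If no live entry intrudes in the pinned hybrid process, then the hybrid lineage of $v$ is $P$.
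\end{lem}

\begin{proof}
In either process, suppose that no live entry intrudes. We show by induction on time that the process agrees with its pinned version. No message reaches $w_j$ by time $b_j$, and $w_j$ has no ring strictly between $b_j$ and $c_j$. The spine message arrives at $a_j$ and is the leader at $c_j$, because busy steps are not paused. So $w_j$ adopts this message at time $c_j$.

Conversely, suppose the equal-speed lineage is $P$. Then each $w_j$ closes at its first ring at or after the arrival of the spine message, which is $c_j$. So the process agrees with its pinned version, and no live entry intrudes. Finally, in the pinned equal-speed process, the arrival time on an entry is the minimum of $\arr(Q)$ over the ready rivals ending with it.
\end{proof}

From now on, intrusion refers to the pinned hybrid process. In that process, the \emph{opening edge} of a free node is the edge of its first message. Ties are broken by a fixed order of the edges, not by the priorities. Following opening edges back to a source gives the \emph{opening path} of the node. Closing times increase strictly along opening paths and along lineages.

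\subsection{Late Deadlines}

Let $\mathcal A$ be the following event for the equal-speed process. There is a live path from a seed to $v$, with no further seeds, and a number $0\le i\le T_1$, such that the sequence of delays and window lengths along the path is not regular once its first $i$ pairs are removed. This event does not refer to $P$. Sampling with windows at all nodes, Lemma~\ref{lem:regular} and \eqref{eq:weight} give
\begin{equation}
\label{eq:A}
\Pr[\mathcal A]\le(T_1+1)e^{-3\ell}.
\end{equation}

\begin{lem}
\label{lem:late}
If every live rival is harmless and $\mathcal A$ fails, then no live entry $e$ with $\theta_e>T_2$ intrudes.
\end{lem}

\begin{proof}
Suppose that $e$ intrudes at $w_j$, and let $Q$ be the opening path of its tail followed by $e$. This is a live rival. Its start time is less than $\theta_e\le c_j$, so its source is a seed or a node $w_i$ with $i<j$. If the start time exceeds $T_1$, every message on $Q$ has its full delay. The arrival time is then at least $\arr(Q)>\theta_e$, a contradiction.

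Otherwise, extend $Q$ along the spine to a live path from a seed to $v$. At most $T_1$ edges precede $Q$ on this path, so the sequence along $Q$ is regular. By \eqref{eq:hops} and \eqref{eq:credit}, the edges of $Q$ whose messages are sent by time $T_1$ have total delay at most $C_0L_0\le\ell u_1=|Z'|$. Now count only steps outside $Z'$. Every other edge of $Q$ takes at least its delay, and every interior node takes at least its window. So the arrival time $a$ satisfies
\[
\phi_F(a)\ge\arr(Q)-|Z'|>\theta_e-|Z'|=\phi_F(\theta_e).
\]
Hence $a>\theta_e$, again a contradiction.
\end{proof}

\subsection{Early Deadlines}

An entry is \emph{early} if $1\le\theta_e\le T_2$. The node $w_j$ is early if $j\ge1$ and $b_j$ or $c_j$ lies in $[1,T_2]$. Entries with deadline $0$ cannot intrude. Early entries can, and we will require the intruding ones to be dead. In doing so we must keep $v$ in $R_F$.

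\stitle{Keeping $v$ Reachable.} An \emph{access path} goes from $S_F$ to a spine node and contains no other spine node. Thus $v\in R_F$ exactly when some access path is live. Order the access paths so that those ending at early nodes come first, and within each of the two classes shorter paths come first.

Fix an access path $\Gamma$ and condition on its being live. Let $\D^0$ be the event that every live rival is harmless and no access path preceding $\Gamma$ is live. Put $r=\lceil T_2^{(1+\alpha)/2}\rceil$. Let $\D$ be the event that $\D^0$ holds and that $\tau_z>T_2$ for every free $z$ among the last $r$ nodes of $\Gamma$ before its endpoint.

Call an event \emph{slow} if it is preserved when an edge is made dead, or a delay or a window is increased. Both conditions defining $\D$ are slow, and neither involves the priorities of free nodes. Since $r\ln T_2=o(\ell)$, Harris's inequality gives, for large $\ell$,
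\begin{equation}
\label{eq:silence}
\Pr[\D]\ge\Pr[\tau>T_2]^r\,\Pr[\D^0]\ge e^{-\delta\ell}\Pr[\D^0].
\end{equation}
We may assume $\Pr[\D]>0$.

Let $Y$ consist of all remaining variables except the liveness of the entries. An entry not on $\Gamma$ is \emph{forbidden} if it ends a ready rival that is not harmless, or a ready access path preceding $\Gamma$. Only the last edge of a rival or an access path can be an entry. So, given $Y$, either $\D$ is impossible or it says exactly that all forbidden entries are dead. Call an entry \emph{bad} if it is early, intrudes, and is not forbidden. This depends only on $Y$.

On $\D$, an entry on $\Gamma$ is never bad. If its tail is free, the window of the tail exceeds $T_2$. If its tail is a source, the entry is itself a harmless rival, and its message arrives no earlier than in the equal-speed process.

\stitle{Tame Rivals.} Fix an early entry $e$ not on $\Gamma$, and let $\D_e=\D\cap\{e\text{ is dead}\}$. This event is slow and does not depend on $h_e$. Since $\D$ is slow and $p(e)\le1/2$,
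\begin{equation}
\label{eq:two}
\Pr[e\text{ is bad}\mid\D]\le2\Pr[e\text{ is bad}\mid\D_e].
\end{equation}
A path ending with $e$ is \emph{clean} if its interior nodes are free and none of its free nodes is on $\Gamma$. It then shares no edge with $\Gamma$ or $P$, so Harris's inequality gives
\begin{equation}
\label{eq:ready}
\Pr[Q\text{ is ready}\mid\D_e]\le w(Q)/p(e).
\end{equation}
By \eqref{eq:weight}, these bounds sum to at most $1$ over the clean rivals. Given $\gamma\le1/2$ and $A\ge1$, call a rival \emph{tame} if
\[
\slack(Q)>\gamma W(Q)\qquad\text{and}\qquad h(Q)\le A+\gamma W(Q)/2 .
\]

\begin{lem}
\label{lem:tame}
For every $\eta>0$ there are $\gamma$ and $A$, depending only on $\eta$, $m_0$ and the window law, such that every clean rival $Q$ ending with $e$ satisfies
\[
\Pr[Q\text{ is harmless but not tame}\mid\D_e,\ Q\text{ is ready}]\le\eta,
\]
whenever the conditioning event has positive probability.
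\end{lem}

\begin{proof}
Fix the edges of $Q$ other than $e$ to be live. The event $\D_e$ is still slow in the other variables.

\emph{The slack.} For an interior node $z$, fix all variables but $\tau_z$. Let $x_z$ be the least value of $\tau_z$ for which $Q$ is harmless and $z$ is the first node attaining $W(Q)$. These two conditions hold exactly when $\tau_z\ge x_z$, and then $\slack(Q)\ge\tau_z-x_z+1$. If also $\slack(Q)\le\gamma\tau_z$, then $\tau_z-x_z+1\le2\gamma x_z$. Given $\tau_z\ge x_z$, this last event has probability at most $C\gamma$, by \eqref{eq:tail} and the monotonicity of the mass function. It is decreasing in $\tau_z$, while $\D_e$ is increasing, so the bound still holds given $\D_e$. The events $\{\tau_z\ge x_z\}$ for different $z$ are disjoint. Hence
\[
\Pr[0<\slack(Q)\le\gamma W(Q)\mid\D_e]\le C\gamma .
\]

\emph{The delays.} Let $f\ne e$ be an edge of $Q$, with head $z$. Replacing $(h_f,\tau_z)$ by $(1,\tau_z+h_f-1)$ decreases the slack of no rival, so it preserves $\D_e$. Fix the other variables so that $\D_e$ is possible, and let $t$ be least such that $\D_e$ holds at $(h_f,\tau_z)=(1,t)$. Then $\D_e$ holds whenever $\tau_z\ge t$, and when $h_f=x+1$ it requires $\tau_z\ge t-x$. By \eqref{eq:tail},
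\[
\Pr[h_f=x+1\mid\D_e]\le C(1+x)\Pr[h_f=x+1].
\]
So $\E[h_f\mid\D_e]\le C$. The same holds for $f=e$ by independence.

Let $Q$ have $L$ edges. By Markov's inequality, the second condition of tameness fails with conditional probability at most $CL/A$. Fix $\lambda$ with $1<\lambda<1/\alpha$. Splitting on whether $W(Q)<L^\lambda$, and using the inequalities of Harris and Markov, the failure probability is also at most
\[
(1-cL^{-\alpha\lambda})^{L-1}+CL^{1-\lambda}/\gamma,
\]
which tends to $0$ as $L\to\infty$. Choose $\gamma$ so that the slack bound is at most $\eta/2$. Then choose $A$ so that for every $L$ one of the two delay bounds is at most $\eta/2$.
\end{proof}

\stitle{Skipped Windows.} If all rivals are tame, $F$ can still catch up with the spine by entering windows that are already open. The next proof shows that it must do so many times, and win a fair coin toss each time.

\begin{lem}
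\label{lem:early}
For $\ell\ge\ell_0$, every entry $e$ with $\delta\ell<\theta_e\le T_2$ satisfies $\Pr[e\text{ is bad}\mid\D]\le\delta/K$.
\end{lem}

\begin{proof}
We may assume that $e$ is not on $\Gamma$. Put $\eta=\delta/(6K)$. Take $\gamma$ and $A$ from Lemma~\ref{lem:tame}, and an integer $d\ge1$ with $2^{-d}\le\eta$. We define three events, each of probability at most $\eta$ given $\D_e$.

\emph{Event $\mathcal E_1$:} some clean ready path with $r$ edges starts at a free node and ends with $e$, and all $r$ of its free nodes have windows at most $T_2$. By Harris's inequality and \eqref{eq:weight}, the probability is at most $\Pr[\tau\le T_2]^r\le\exp(-crT_2^{-\alpha})$. This is at most $\eta$ for large $\ell$.

\emph{Event $\mathcal E_2$:} some clean ready rival ending with $e$ is harmless but not tame. The bound follows from \eqref{eq:ready} and Lemma~\ref{lem:tame}.

\emph{Event $\mathcal E_3$:} some clean ready rival ending with $e$ has at least $d$ contests and wins the first $d$. Contests are defined as follows. Let the rival have source $z_0$ and interior nodes $z_1,\dots,z_s$. Let $f_i$ be the opening edge of $z_i$ in the pinned hybrid process, modified so that $z_i,\dots,z_s$ never close. There is a \emph{contest} at $z_i$ if $f_i$ exists and differs from $(z_{i-1},z_i)$. It is \emph{won} if $(z_{i-1},z_i)$ has priority over $f_i$.

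To bound $\mathcal E_3$, fix all variables except the priorities of $z_1,\dots,z_s$, and reveal these in order. The edge $f_i$ is known before the priorities of $z_i$ are revealed. So each contest is won with conditional probability $1/2$. The event $\D_e$ does not involve these priorities, so \eqref{eq:ready} gives $\Pr[\mathcal E_3\mid\D_e]\le2^{-d}$.

By \eqref{eq:two}, it remains to derive a contradiction if $\D_e$ holds, $e$ is bad, and none of the three events occurs. Since $e$ is not forbidden, $\D$ would still hold if $e$ were live. In particular, all ready rivals ending with $e$ are harmless.

\emph{Step 1: a ready rival $Q$ that ends with $e$ and has $W(Q)\le T_2$ is clean and tame.} Suppose that one of the last $r$ interior nodes of $Q$, say $z$, lies on $\Gamma$. Follow $\Gamma$ to $z$, then follow $Q$, and remove any loops. This gives a ready access path that ends with $e$, hence at an early node. Its length is at most $r$ plus the length of $\Gamma$ up to $z$. It cannot precede $\Gamma$, so $z$ is among the last $r$ nodes of $\Gamma$ before its endpoint. Then $\tau_z>T_2$, which is false. So the last $r$ interior nodes avoid $\Gamma$. As $\mathcal E_1$ fails, $Q$ has fewer than $r$ interior nodes, and is therefore clean. As $\mathcal E_2$ fails, it is tame.

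\emph{Step 2: a rival from $S_F$.} Let $Q_0$ be the opening path of the tail of $e$, followed by $e$. Some interior node $y$ of $Q_0$ adopts $F$. Otherwise every message on $Q_0$ would have its full delay, and the arrival time would be at least $\arr(Q_0)>\theta_e$. Let $\Lambda$ be the lineage of $y$, followed by the part of $Q_0$ after $y$. It is a ready rival that starts in $S_F$. Its interior nodes close in order and by time $T_2$, so Step~1 applies to it.

Because they close in order, the modification in the definition of a contest does not change the opening edge of $z_i$. So the contests of $\Lambda$ are at the interior nodes that $\Lambda$ does not enter by their opening edges. List these nodes as $x_1,\dots,x_g$, going \emph{backwards} from $e$. They lie on the lineage of $y$, where the edge of $\Lambda$ carries the adopted message. So all the contests are won, and $g<d$ because $\mathcal E_3$ fails.

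\emph{Step 3: that rival is short.} For $1\le i\le g$, let $Q_i$ be the opening path of $x_i$ followed by the part of $\Lambda$ after $x_i$. Let $Q_{g+1}=\Lambda$ and $W_i=W(Q_i)$. By Step~1 all the $Q_i$ are tame. The path $Q_i$ enters each interior node by its opening edge, except for $x_1,\dots,x_{i-1}$. So every other window on it elapses in full. As $e$ intrudes,
\[
\theta_e\ge\arr(Q_i)-h(Q_i)-\sum_{i'<i}\tau_{x_{i'}} .
\]
Also $\tau_{x_{i'}}\le W_{i'}$. Tameness now gives
\[
\gamma W_i<\slack(Q_i)\le A+\frac\gamma2W_i+\sum_{i'<i}W_{i'} .
\]
By induction, $A+W_1+\dots+W_i\le(1+2/\gamma)^iA$. Hence $W(\Lambda)$ and $h(\Lambda)$ are at most $B_0=(1+2/\gamma)^dA$. The rival $\Lambda$ starts at time $0$ and has fewer than $h(\Lambda)$ interior nodes. So $\theta_e<\arr(\Lambda)\le B_0+B_0^2$. For large $\ell$ this contradicts $\theta_e>\delta\ell$.
\end{proof}

\stitle{Putting It Together.}

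\begin{proof}[Proof of Proposition~\ref{prop:lineage}]
The entries into one node have total probability at most $1$. By \eqref{eq:sparse} and Lemma~\ref{lem:early},
\[
\E\Big[\sum_{e\text{ bad}}p(e)\ \Big|\ \D\Big]\le3\lceil\delta\ell\rceil+3T_2\cdot\frac\delta K\le18\delta\ell .
\]
Given $Y$ and $\D$, the bad entries are live independently with probabilities $p(e)\le1/2$. Since $1-p\ge e^{-2p}$ for $p\le1/2$, Jensen's inequality and \eqref{eq:silence} give
\[
\Pr[\D,\text{ and no bad entry is live}]\ge e^{-36\delta\ell}\Pr[\D]\ge e^{-37\delta\ell}\Pr[\D^0].
\]
On the event on the left, no live early entry intrudes. If $\mathcal A$ also fails, Lemmas~\ref{lem:late} and~\ref{lem:pin} show that the hybrid process saves $v$ with lineage $P$.

Now remove the conditioning on $\Gamma$ and sum over $\Gamma$. The events are disjoint, since $\Gamma$ is the first live access path. Let $\mathcal L_P$ be the event that the equal-speed process saves $v$ with lineage $P$. Averaging over $Z$, $\sigma$ and the liveness of $P$, and using Lemma~\ref{lem:typical}, we get
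\[
\E_Z\Pr[\text{the hybrid process saves $v$ with lineage }P]\ge e^{-38\delta\ell}\big(\Pr[\mathcal L_P]-3e^{-3\ell}w(P)\big)-\Pr[\mathcal L_P\cap\mathcal A].
\]
None of these probabilities depends on how the trials are sampled. Sum over $P$, and apply \eqref{eq:weight} and \eqref{eq:A}.
\end{proof}

\section{Sampling Framework}
\label{sec:alg}

Theorem~\ref{thm:main} says that we may plan as if the misinformation were as slow as the truth. Algorithm~\ref{alg:greedy} does this. We assume that drawing a rate, drawing a geometric variable, and an arithmetic operation each take unit time.

\begin{algorithm}[h]
\caption{Equal-Speed Greedy$(G,S_F,k,\eta)$}
\label{alg:greedy}
\begin{algorithmic}[1]
\State sample $\lceil50n^4(n+\ln(2/\eta))\rceil$ independent worlds, each consisting of live edges, priorities, and node and edge rings
\State in each world, compute the sets $C_v$ of Lemma~\ref{lem:cover} by running the equal-speed process with $S=\{u\}$ for every $u\notin S_F$
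\State \textbf{return} the set $S^*$ of at most $k$ nodes chosen by greedy maximum coverage on all the sets $C_v$
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:alg}
Let the windows be $\alpha$-tailed with $0<\alpha<1$, and use weighted cascade probabilities. Algorithm~\ref{alg:greedy} runs in time polynomial in $n$ and $\ln(1/\eta)$. With probability at least $1-\eta$, for every $\epsilon>0$,
\[
\mu(S^*)\ \ge\ c'_\epsilon\Big(\frac{\OPT}{n}\Big)^{\epsilon}\OPT\ \ge\ c'_\epsilon\,n^{-2\epsilon}\,\OPT,
\]
where $c'_\epsilon>0$ depends only on $\epsilon$, $m_0$ and the window law.
\end{thm}

\begin{proof}
Rings are sampled lazily. One run asks each node and each edge at most once for its next ring. We answer by a geometric draw over the steps not yet revealed, and store the revealed intervals. So the running time is polynomial.

If no edge leaves $S_F$, then $\OPT=0$. Otherwise, seeding the head of such an edge shows that $\OPT$ and $\max_{|S|\le k}\nu(S)$ are both at least $1/n$. This gives the second inequality. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ the average coverage per world is within $1/(10n)$ of $\nu(S)$ for all $S$. Greedy attains a $(1-1/e)$ fraction of the maximum coverage \cite{nwf}. Hence $\nu(S^*)\ge\nu(S^o)/3$, where $S^o$ is optimal for $\mu$.

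A saved node earns reward at least $1$. By Theorem~\ref{thm:main} and convexity,
\begin{equation}
\label{eq:low}
\mu(S^*)/n\ge c_\epsilon\,(\nu(S^*)/n)^{1+\epsilon}.
\end{equation}
Next, let $I_v$ indicate that $v$ earns a positive reward under $S^o$, and let $N_v$ be one plus its number of live in-edges. Neither depends on the priorities at $v$, so $\pi_v(S^o)\ge\E[I_v/N_v]$. The variable $N_v-1$ is a sum of independent indicators with mean at most $1$, so each moment of $N_v$ is bounded uniformly over networks. H\"older's inequality gives
\[
(\E I_v)^{1+\epsilon}\le\E[I_v/N_v]\,\big(\E N_v^{1/\epsilon}\big)^\epsilon\le C_\epsilon\,\pi_v(S^o)\le C_\epsilon\,\bar\pi_v(S^o).
\]
As $\OPT\le2\sum_v\E I_v$, convexity gives $\nu(S^o)/n\ge C_\epsilon^{-1}(\OPT/2n)^{1+\epsilon}$. Together with \eqref{eq:low}, this bounds $\mu(S^*)/n$ below by a constant times $(\OPT/n)^{(1+\epsilon)^2}$. Rescaling $\epsilon$ completes the proof.
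\end{proof}

\section{Hardness for Lighter Tails}
\label{sec:hard}

\begin{thm}
\label{thm:hard}
Fix a meeting probability $m\in(0,1)$ for the truth, and an i.i.d.\ window law with $\E\tau^\beta<\infty$ for some $\beta>1$. There is $c>0$ such that it is NP-hard to find $S$ with $|S|\le k$ and $\mu(S)\ge n^{-c}\,\OPT$. This holds on acyclic weighted cascade networks with one fake seed.
\end{thm}

The theorem covers $\alpha$-tailed windows with $\alpha>1$, and the zero-or-geometric windows of \cite{shl}. With such windows, long paths act as accurate timers. We use them to build a path that the truth can cross only if logarithmically many incursions of $F$ all fail.

\begin{proof}
For some $\delta_0>0$, it is NP-hard to tell whether a $3$-regular graph $H=(U,E_H)$ has an independent set of size $k$, or none of size above $(1-\delta_0)k$ \cite{cc}. Let $s=|E_H|$, which we assume is large, and let $N=\lceil\log_2s\rceil$. Every such graph has an independent set of size at least $|U|/4$, so we may assume $s/6\le k\le|U|$.

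Let $t_F=1+\E\tau$ and $t_M=1/m+\E\tau$. Since $t_F<t_M$, we can fix positive integers $l_0,l_1,l_2$ with
\begin{equation}
\label{eq:times}
t_F(1+l_1)<t_Ml_0<t_Fl_2<t_Ml_1 .
\end{equation}
Let $\Delta$ be the minimum of $1$ and the three gaps in \eqref{eq:times}. An integer $L$ is chosen below.

\emph{Construction.} The network has a fake seed $f$, a node with no in-edges for each $u\in U$, and many copies of a gadget. The copies share only $f$ and $U$. A \emph{line} of length $x$ is a path with $x$ new interior nodes. A \emph{selector} has a node for each edge of $H$, with in-edges from its two endpoints, and an output node with in-edges from all $s$ of these nodes. A gadget consists of:
\begin{itemize}
\item selectors numbered $0,\dots,N$;
\item gates $g_1,\dots,g_N$, where $g_j$ is entered by an edge from the output of selector $j$ and by a line of length $L$ from $f$;
\item a backbone path $w_0,\dots,w_{3N}$, where $w_0$ is entered by a line of length $l_0L$ from the output of selector $0$;
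\item for $1\le j\le N$, a line of length $l_1L$ from $g_j$ to $w_j$, and for $N<j\le3N$, a line of length $l_2L$ from $f$ to $w_j$;
\item leaves, each with a single in-edge from $w_{3N}$.
\end{itemize}
For $j\ge1$, the \emph{side edge} of $w_j$ is the last edge of the line into it. Let $n_g$ be the number of non-leaf nodes in a gadget. We use $n_c=2^{4N}k$ copies, each with $n_l=2^{4N}(n_g+|U|+1)$ leaves. Edges into leaves, into $w_0$, and into interior nodes of lines have probability $1$. Edges into gates and into $w_1,\dots,w_{3N}$ have probability $1/2$.

\emph{Timing.} The transit time of a line is the sum of the windows of its interior nodes and the delays of the edges into them. For a line of length $x$ its mean is $t_Fx$ for $F$ and $t_Mx$ for $M$. Call a copy \emph{punctual} if two conditions hold. First, the transit time of each line, for each campaign that can enter it, is within $\Delta L/10$ of its mean. Second, all other windows and delays in the copy, leaves and their edges excluded, total at most $\Delta L/10$.

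Punctuality is independent of the live edges. We may assume $\beta\le2$. The von Bahr--Esseen inequality \cite{vbe} states that $\E|\sum X_i|^\beta\le2\sum\E|X_i|^\beta$ for independent centered variables. With Markov's inequality, it bounds the failure probability by $O(NL^{1-\beta}+Ns/L)$. Choose $L$ polynomial in $s$ so that this is at most $2^{-4N}$. Then $n$ is polynomial in $s$.

In a punctual copy with no seeds of its own, a gate that receives $M$ from its selector closes before $F$ arrives. Four kinds of message can enter the backbone: $F$ from a gate, $M$ from selector $0$, $F$ directly from $f$, and $M$ from a gate. Up to an error of $3\Delta L/10$, they arrive at $L$ times the four quantities in \eqref{eq:times}, in this order. Within the same error, every node that such a message can reach along live backbone edges has closed.

\emph{Selectors.} Let $X=S\cap U$, and let $e(X)$ be the number of edges of $H$ inside $X$. The node for an edge of $H$ is reached with probability $0$, $1/2$ or $3/4$, according to how many of its endpoints are in $X$. These probabilities sum to $z(X)=\frac32|X|-\frac14e(X)$. So the output of a selector is reached with probability
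\[
y(X)=1-e^{-z(X)/s}+O(1/s).
\]
Say that gate $j$ \emph{leaks} if the line from $f$ to $g_j$ is live, the side edge of $w_j$ is live, and there is no live path from $X$ to $g_j$. Gates leak independently, each with probability $\frac14(1-y(X)/2)$. Let $\chi(X)=(6+y(X))/8\ge3/4$ be the probability that a gate does not leak.

\emph{Lower bound.} Let $S=X\subseteq U$. Suppose a copy is punctual, the output of selector $0$ is reached, all $3N$ backbone edges are live, no gate leaks, and the side edge of $w_{3N}$ is live. Then $M$ crosses the backbone before any $F$ message arrives, and every leaf earns $2$. Hence
\begin{equation}
\label{eq:yes}
\mu(X)\ge\tfrac12\,y(X)\,n_cn_l\,2^{-3N}\chi(X)^N .
\end{equation}

\emph{Upper bound.} Let $|S|\le k$. Consider a punctual copy with no seeds of its own, in which $w_{3N}$ adopts $M$. The last $2N$ side edges carry only $F$, so the last $2N$ backbone edges are live and lie on the lineage. With probability $2^{-4N}$, these backbone edges are live and those side edges are all dead.

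Suppose instead that one of those side edges is live. Its head closes before $M$ can arrive from any gate. So the lineage passes through $w_0$, and all $3N$ backbone edges are live. No gate leaks, because a leak would close its backbone node before $w_0$ closes.

Thus, in a copy with no seeds, $w_{3N}$ adopts $M$ with probability at most $2\cdot2^{-4N}+2^{-3N}\chi(X)^N$. Its leaves earn nothing otherwise. The leaves of the at most $k$ copies with seeds earn at most $2n_cn_l2^{-4N}$ in total, and so do all non-leaf nodes together. Since $\chi(X)\ge1/2$,
\begin{equation}
\label{eq:no}
\mu(S)\le10\,n_cn_l\,2^{-3N}\chi(S\cap U)^N .
\end{equation}

\emph{The gap.} An independent set $X^o$ of size $k$ has $z(X^o)=3k/2$. Call $X$ \emph{poor} if $z(X)\le3k/2-\delta_0k/4$. Every $X$ contains an independent set of size at least $|X|-e(X)$. So in a no-instance every $X$ with $|X|\le k$ is poor.

In a yes-instance, $k=\Theta(s)$ implies that $y(X^o)=\Omega(1)$, and that $\chi(X^o)\ge\chi(X)+\Omega(1)$ for all poor $X$. By \eqref{eq:yes} and \eqref{eq:no}, if $S\cap U$ is poor then $\mu(S)\le s^{-\Omega(1)}\OPT<n^{-c}\OPT$ for a suitable $c>0$. We can therefore decide the instance by testing whether $S\cap U$ is poor for an $n^{-c}$-approximate solution $S$.
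\end{proof}

\section{Related Work}
\label{sec:related}

\stitle{Influence Maximization.} Kempe et al.\ \cite{kkt} introduced the discrete seed selection problem and the weighted cascade. Algorithm~\ref{alg:greedy} is a plain instance of the reverse sampling method of Borgs et al.\ \cite{borgs}. Sandwich approximation is due to Lu et al.\ \cite{lu}. Conjunction gadgets followed by many leaves are a standard device in hardness proofs for non-submodular cascades; see \cite{st}. The additional task in Theorem~\ref{thm:hard} is to obtain a conjunction from a speed difference while keeping weighted cascade probabilities.

\stitle{Misinformation Mitigation.} Budak et al.\ \cite{budak} formulated the problem for independent cascades, and Song et al.\ \cite{song} added meeting delays shared by both campaigns. Tong et al.\ \cite{tong} proved inapproximability for several cascades with node-dependent priorities. The closest work is \cite{shl}, from which we take the model, the objective, and the idea of bounding the objective above by removing the speed difference. It proves NP-hardness and gives a data-dependent ratio. Recent sandwich algorithms for node and edge blocking also have data-dependent ratios \cite{wang,chen,dung}. We know of no published result that ties the approximability of mitigation to the law of the reaction times.

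\stitle{Competing Growth and Heavy Tails.} Competition between infections of different speeds has been studied on lattices \cite{gm} and on random regular graphs \cite{admp}. Deijfen and van der Hofstad \cite{dh} showed that the slower infection can win on random graphs with heavy-tailed \emph{degrees}. Medvedev and Pete \cite{mp} studied a single infection with heavy-tailed passage times. Theorem~\ref{thm:main} instead compares two competitions on an arbitrary normalized network, down to events of arbitrarily small probability. Our rings are an instance of Harris's graphical construction \cite{harris78}, and our counters are in the spirit of Sellke's construction \cite{sellke}.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Under the weighted cascade, with windows that are mixtures of geometric laws, the approximability of mitigation with a slower truth changes at tail exponent one. Below it, the speed advantage of the misinformation costs only a subpolynomial factor, and planning for equal speeds loses no more than that. Above it, a polynomial loss is unavoidable unless $\mathrm P=\mathrm{NP}$.

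Three questions remain. We do not know whether a constant ratio is possible for $\alpha<1$. We have not treated $\alpha=1$. Finally, our couplings need the windows to be mixtures of geometric laws. The law fitted in \cite{seismic} has a tail in the tractable range but is not such a mixture, and it would be valuable to assume only the tail.

\end{document}
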